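# The Price of Decode-Buffer Elimination in Large-Scale LLM Inference: Sharp Bounds under Slowly Varying Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request to a large language model (LLM) is first prefilled and then decoded. If it waits between the two phases, its key–value cache must be stored. Lin, Han, Ding, and Zhang (2026) showed that under stationary demand a large GPU cluster can eliminate this decode buffer without losing revenue. We determine how far their result extends to demand that changes over time. We consider the many-GPU limit with token revenue credited at completion, decode-only iterations no slower than mixed ones, and demand changes and abandonment that are slow relative to service. Let $m<1$ be the decode throughput of a GPU that is also prefilling, relative to that of a decode-only GPU. We construct three-class instances on which eliminating the buffer loses a fraction of revenue arbitrarily close to $m/(1+\sqrt m)^2$, and no bounded amount of storage per GPU helps. The construction applies whenever a full mixed GPU earns at least $1+\sqrt m$ times as much as a full decode-only GPU. Conversely, for all token prices and workloads, an explicit rule converts any fluid plan into a bufferless one that loses at most this fraction, which is below one quarter. If the guarantee must hold for the throughput of every class, the sharp constant is $m/(1+2\sqrt m)$.

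## 1. Introduction

LLM inference clusters process prompts (*prefill*) and generate output (*decode*) on the same GPUs. A *mixed* GPU runs one prefill together with several decodes. A *solo* GPU runs only decodes, and runs them faster. Lin et al. (2026) model this contention as a multiclass many-server network. They plan capacity with a linear program (LP) and attain its value asymptotically with a gate-and-route policy.

**Decode-buffer elimination.** Their design rests on their Proposition 1: the LP has an optimal solution in which no fluid waits between prefill and decode. This matters because a waiting prompt is cheap to hold, whereas a waiting prefilled request holds a large key–value (KV) cache. They also make an empty decode buffer the standing assumption of their main treatment of service level indicators (SLIs).

**Changing workloads.** The proposition concerns constant arrival rates, and the traces on which the policy is evaluated are nonstationary. When the mix changes, the buffer has a use. During a decode-heavy period, the cluster can prefill patient requests early. During a later prefill-heavy period, it can decode them in slots that would otherwise be idle.

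This leads to the question we study: ***How much revenue can decode-buffer elimination cost when demand changes over time?***

**Our approach.** We keep the service model of Lin et al. and let arrival rates and patience operate on a slower time scale. The limit is a continuous-time LP. We obtain the lower bound from a two-period instance with explicit capacity prices. For the matching guarantee, we take any plan that uses the buffer. We move part of each class to its prefill time and the rest to its decode time, and then discard what does not fit. Token pricing leaves only three kinds of shadow price for this last step, which lets us bound its cost sharply.

**Our contributions.** Let $m\in(0,1)$ be the ratio of mixed to solo decode throughput. Let $r$ be the ratio of the revenue rates of a full mixed GPU and a full solo GPU. All results concern the slow regime just described.

1. *A lower bound.* If $r\ge 1+\sqrt m$, every policy with bounded decode storage per GPU can be forced to lose a fraction of revenue arbitrarily close to
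$$\varepsilon:=\frac{m}{(1+\sqrt m)^2},$$
even if it knows all future arrival rates (Theorem 1). For hardware parameters and prices used by Lin et al., the condition holds and $\varepsilon\approx19\%$.

2. *A matching guarantee.* For all token prices, classes, patience rates and demand patterns, the loss is at most $\varepsilon<1/4$ (Theorem 2). Keeping a fraction $\kappa$ of a plan's peak storage reduces the bound to $(1-\kappa)\varepsilon$. This is also sharp when $r\ge1+\sqrt m$.

3. *A criterion for zero loss.* The buffer is useless for all demand patterns and patience rates exactly when the output-to-prompt ratios of all classes lie on one side of a hardware threshold (Proposition 2).

4. *Class-level guarantees.* A bufferless plan can retain a fraction $1-m/(1+2\sqrt m)>2/3$ of every class's completions simultaneously. No larger fraction can be guaranteed (Theorem 3).

### 1.1 Literature Review

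The closest work is Lin et al. (2026), from which we take the service model, the stationary LP and the division into mixed and solo GPUs. Their optimality theorems assume constant arrival rates, and they study changing rates by simulation. Other queueing analyses of LLM inference address throughput optimality (Li et al. 2025) and congestion caused by the KV caches of running requests (Ao et al. 2026).

In the systems literature, mixed batches with chunked prefill are developed by Agrawal et al. (2024). Mooncake stores KV caches outside GPU memory (Qin et al. 2024). ConServe and HyGen fill spare capacity with patient offline requests (Qiao et al. 2024, Sun et al. 2025). BlendServe reorders offline requests to combine complementary resource needs (Zhao et al. 2024). The mechanism in our example draws on these ideas. Our contribution is its exact worst-case value in the model of Lin et al.

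Restrictions on intermediate storage are classical in scheduling (Hall and Sriskandarajah 1996). For example, a no-wait constraint can nearly double the makespan of a two-machine flow shop (see Graham et al. 1979). Zychlinski et al. (2018) compare blocking mechanisms in time-varying many-server tandem queues. Our setting differs in that the stages share processors, the controller selects a class mix, and the objective is revenue. We know of no earlier sharp bound for it.

Planning by LP under a separation of time scales follows Bassamboo et al. (2006), and implementing a fluid plan over review periods follows Maglaras (2000). Our Proposition 1 adapts these standard methods.

### 1.2 Organization

Section 2 gives the model and Section 3 the planning problem. Section 4 states the lower bound and the matching guarantee. Section 5 treats class-level guarantees, Section 6 evaluates the constants, and Section 7 concludes. All proofs are in the electronic companion.

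## 2. Problem Formulation

**Service model.** There are $n$ GPUs, each with $B\ge2$ slots, of which at most one runs a prefill. A mixed iteration takes time $\tau$ and processes $C$ prompt tokens. A solo iteration takes time $1/\gamma$. Either kind produces one token for each running decode. We assume throughout that $\gamma\tau\ge1$.

There are finitely many classes. Class $i$ has mean prompt and output lengths $P_i,D_i>0$. Prefill, mixed decode and solo decode complete at the exponential rates
$$\mu_{p,i}=\frac{C}{P_i\tau},\qquad \mu_{m,i}=\frac1{D_i\tau},\qquad \mu_{s,i}=\frac{\gamma}{D_i}.$$
Let $X_i,Y_{m,i},Y_{s,i}$ count the jobs in these three states. Let $Q_{p,i}$ and $Q_{d,i}$ count those waiting for prefill and for decode. As in Lin et al., jobs in the decode buffer do not slow down service.

**Demand.** Fix $T>0$, bounded measurable functions $\lambda_i:[0,T]\to[0,\infty)$, and constants $\theta_i\ge0$. The system with time scale $L$ starts empty and runs on $[0,LT]$. Class-$i$ arrivals are Poisson with rate $n\lambda_i(t/L)$. A job in either queue abandons at rate $\theta_i/L$. Thus requests take seconds to serve, while demand and patience are measured in minutes or hours. An *instance* consists of $T$ and the data $(P_i,D_i,\theta_i,\lambda_i)_i$.

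**Admissible policies.** A policy is nonanticipating, nonpreemptive and first-come-first-served within each class. It may know the functions $\lambda_i$ and may use timers and randomization. Our impossibility results therefore cover event-driven policies such as gate-and-route, whenever these meet the stated storage bound.

**Revenue and normalization.** A completed request earns $c_pP_i+c_dD_i$, where $c_p,c_d\ge0$ are not both zero. Define
$$m=\frac{B-1}{B\gamma\tau}\in(0,1),\qquad \delta=1-m,\qquad a_i=\frac{P_i\tau}{C},\qquad d_i=\frac{D_i\tau}{B-1},\qquad b_i=\delta a_i+md_i .$$
A full mixed GPU performs one unit of prefill work $a$ and one unit of decode work $d$ per unit time. A full solo GPU performs $1/m$ units of decode work. The quantity $b_i$ is the GPU time consumed by a request: its decode time on a solo GPU plus the decode capacity displaced by its prefill.

Class $i$ is *decode-heavy* if $d_i\ge a_i$, that is, if $D_i/P_i\ge(B-1)/C$. It is *prefill-heavy* if $d_i\le a_i$.

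We choose the unit of money so that a full mixed GPU earns at rate one. A request then earns
$$w_i=ua_i+vd_i,\qquad u=\frac{c_pC}{c_pC+c_d(B-1)},\qquad v=1-u .$$
A full solo GPU earns at rate $v/m$, so $r=m/v\in(0,\infty]$. We write $R^{n,L}$ for a policy's expected total revenue divided by $nL$.

## 3. Fluid Approximation and Dynamic Planning

A *plan* consists of measurable per-GPU prefill and decode rates $p_i(t),z_i(t)\ge0$ on $[0,T]$ that satisfy two conditions. First, the work rates $x=\sum_i a_ip_i$ and $y=\sum_i d_iz_i$ obey
$$x\le1,\qquad \delta x+my\le1. \tag{1}$$
The second inequality is $y\le x+(1-x)/m$, the decode capacity when a fraction $x$ of the GPUs is mixed. Second, the solutions of
$$\dot q_{p,i}=\lambda_i-p_i-\theta_iq_{p,i},\qquad \dot q_{d,i}=p_i-z_i-\theta_iq_{d,i}, \tag{2}$$
started at zero, remain nonnegative. Equivalently, for all $i$ and $t$,
$$\int_0^te^{\theta_is}z_i(s)\,ds\le\int_0^te^{\theta_is}p_i(s)\,ds\le\int_0^te^{\theta_is}\lambda_i(s)\,ds. \tag{3}$$

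The *revenue* of a plan is $\int_0^T\sum_iw_iz_i\,dt$. Its *storage* is $\sup_t\sum_ia_iq_{d,i}(t)$, which is proportional to the peak number of buffered prompt tokens. Let $V(K)$ be the supremum of revenue over plans with storage at most $K\in[0,\infty]$. A plan is *bufferless* if its storage is zero, that is, if $p=z$ almost everywhere. A bufferless plan may still hold any number of requests in the prefill queues.

**Proposition 1 (Planning limit).** *Fix an instance.*

*(a) Consider any sequence of systems and admissible policies with $L\to\infty$ and*
$$\limsup\ \sup_t\frac{\mathbb E\sum_ia_iQ_{d,i}(t)}{nL}\le K .$$
*Then $\limsup R^{n,L}\le V(K)$.*

*(b) For every plan and every $\nu>0$, there are admissible policies whose expected class-$i$ completions, divided by $nL$, are at least $\int_0^Tz_i\,dt-\nu$ for all $i$, in the limit inferior as $n\to\infty$ and then $L\to\infty$. If the plan is bufferless, then for each large $L$ the decode buffer stays empty with probability tending to one as $n\to\infty$.*

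Thus $V(\infty)$ is the optimal limiting revenue. Likewise $V(0)$ is the optimum over policies with bounded storage per GPU, however large the bound.

For an arrival vector $o\ge0$, the stationary LP of Lin et al. with an empty decode buffer reads, in our units,
$$R^\star(o)=\max\Big\{\sum_iw_iz_i:\ 0\le z\le o,\ \ \sum_ia_iz_i\le1,\ \ \sum_ib_iz_i\le1\Big\}. \tag{4}$$
Their Proposition 1 says that allowing a stationary decode buffer does not increase this value. We first identify when the same holds for changing demand.

**Proposition 2 (When elimination is free).** *If all classes are decode-heavy, or all are prefill-heavy, then $V(0)=V(\infty)$ for all arrival and patience rates. For every other set of classes, there is a two-period demand pattern without abandonment for which $V(0)<V(\infty)$. If $r>1$, two classes without abandonment suffice to make the relative loss exceed any number below $\varepsilon(1-1/r)$.*

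## 4. The Price of Decode-Buffer Elimination

### 4.1 Lower Bound

**Theorem 1 (Unavoidable loss).** *Suppose $r\ge1+\sqrt m$, and let $\nu>0$. There is an instance with three classes, positive abandonment rates and two periods of constant demand, together with a plan of revenue $R>0$ and storage $K>0$, such that*
$$V(\kappa K)\le\big(1-(1-\kappa)\varepsilon+\nu\big)R\qquad\text{for all }\kappa\in[0,1].$$

In the first period, an impatient decode-heavy class fills the decode slots, and the spare prefill capacity prepares a patient class. In the second period, an impatient prefill-heavy class fills the prefill slots, and the patient class is decoded alongside it. Every GPU is nearly full and in mixed mode throughout. Without the buffer, a patient request displaces other revenue in whichever period it is served.

The loss is not an end-of-horizon effect. The proof shows that the bound for $\kappa=0$ persists when the two periods are repeated any number of times.

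### 4.2 The Split-and-Trim Rule

Take any plan $(p,z)$ as a reference.

**Static planning.** Let $\alpha=\max\{u,\delta\}$ and $\beta=1-\alpha=\min\{v,m\}$. Give class $i$ an *early share* $f_i$ and a *late share* $g_i=1-f_i$, determined by
$$f_i=\frac{\alpha a_i}{b_i}\quad\text{if }d_i\ge a_i,\qquad\qquad g_i=\frac{\beta d_i}{a_i}\quad\text{if }d_i\le a_i. \tag{5}$$
The two formulas agree when $a_i=d_i$, and both shares lie in $[0,1]$.

**Dynamic control.** At time $t$, form the offered rates
$$o_i(t)=f_ip_i(t)+g_iz_i(t).$$
Solve (4) with arrival vector $o(t)$. Prefill and decode at the rates $\hat z(t)$ of its minimum-norm optimal solution.

The rule solves the stationary LP, but with arrival rates derived from the reference plan. It uses only the current rates of that plan, so it requires no further forecast.

**Theorem 2 (Matching guarantee).** *For all token prices, every instance, and every plan with revenue $R$ and storage $K$, split-and-trim produces a bufferless plan with revenue at least $(1-\varepsilon)R$. Moreover,*
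$$V(\kappa K)\ge\big(1-(1-\kappa)\varepsilon\big)R\qquad\text{for all }\kappa\in[0,1].$$

The proof rests on a pointwise inequality. It charges the discarded revenue to the work being done at that moment, apart from a transfer between each request's two phases. Set
$$\eta=\frac{\min\{\delta v,\,mu\}}{(1+\sqrt m)^2},\qquad \Delta_i=\eta\min\{a_i,d_i\}.$$

**Lemma 1 (Trimming inequality).** *If the vectors $p,z\ge0$ satisfy (1) and $o_i=f_ip_i+g_iz_i$, then*
$$\sum_iw_io_i-R^\star(o)\le\varepsilon(ux+vy)-\sum_i\Delta_i(p_i-z_i). \tag{6}$$

Combining Theorems 1 and 2 gives the exact price.

**Corollary 1.** *For any fixed hardware and prices with $r\ge1+\sqrt m$,*
$$\inf_{\text{instances with }V(\infty)>0}\ \frac{V(0)}{V(\infty)}=\frac{1+2\sqrt m}{(1+\sqrt m)^2}.$$

By Proposition 1, this is also the worst-case limiting ratio in the stochastic system between the best policy with bounded storage per GPU and the best unrestricted policy.

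## 5. Extension: Class-Level Service Guarantees

Split-and-trim protects total revenue, but it may discard much of a low-value class. An SLI may instead require that every class keep a given share of its completions. Let
$$\varepsilon'=\frac{m}{1+2\sqrt m}<\frac13 .$$

**Theorem 3 (Sharp class-level guarantee).** *For every plan $(p,z)$, there is a bufferless plan $\hat z$ with*
$$\int_0^T\hat z_i\,dt\ge(1-\varepsilon')\int_0^Tz_i\,dt\qquad\text{for every class }i.$$
*Each $\hat z_i(t)$ is a fixed linear combination of $p_i(t)$ and $z_i(t)$. For every $m$, the constant $\varepsilon'$ cannot be reduced, even with three classes and two periods.*

The theorem does not involve prices. It therefore also bounds the loss under arbitrary nonnegative class rewards, such as a discount for batch requests.

## 6. Numerical Illustration

Lin et al. use $B=16$ and $C=256$, for which their calibration gives $\tau\approx0.0333$ seconds. Their synthetic experiments use $c_p=0.1$ and $c_d=0.2$. We evaluate our formulas at two solo iteration times from their paper: the latency floor in their SLI study and the intercept of their solo calibration.

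| $1/\gamma$ (seconds) | $m$ | $r$ | Worst revenue loss $\varepsilon$ | Two-class example $\varepsilon(1-1/r)$ | Worst class-level loss $\varepsilon'$ |
|---|---|---|---|---|---|
| 0.022 | 0.62 | 5.9 | 19.4% | 16.1% | 24.1% |
| 0.0089 | 0.25 | 2.4 | 11.1% | 6.5% | 12.5% |

Both rows satisfy $r\ge1+\sqrt m$. The entries describe extremal workloads and are not estimates of the loss on a particular trace.

## 7. Conclusions

Decode-buffer elimination is free under stationary demand. Under slowly varying demand it costs at most a fraction $m/(1+\sqrt m)^2$ of token revenue. When $r\ge1+\sqrt m$, it can cost that much, and recovering the loss requires storage that grows with the length of the demand cycle.

Two questions remain open. For $r<1+\sqrt m$, Theorem 2 holds but we do not determine the best constant. Our guarantee also does not cover demand that changes on the time scale of a single request.

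## References

Agrawal A, Kedia N, Panwar A, Mohan J, Kwatra N, Gulavani B, Tumanov A, Ramjee R (2024) Taming throughput-latency tradeoff in LLM inference with Sarathi-Serve. *OSDI*.

Ao R, Dong J, Luo G, Simchi-Levi D (2026) Service-induced congestion in memory-constrained LLM serving. arXiv:2606.15555.

Bassamboo A, Harrison JM, Zeevi A (2006) Design and control of a large call center: Asymptotic analysis of an LP-based method. *Operations Research* 54(3).

Graham RL, Lawler EL, Lenstra JK, Rinnooy Kan AHG (1979) Optimization and approximation in deterministic sequencing and scheduling: A survey. *Annals of Discrete Mathematics* 5.

Hall NG, Sriskandarajah C (1996) A survey of machine scheduling problems with blocking and no-wait in process. *Operations Research* 44(3).

Li Y, Dai J, Peng T (2025) Throughput-optimal scheduling algorithms for LLM inference and AI agents. arXiv:2504.07347.

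Lin R, Han Z, Ding Z, Zhang J (2026) Large-scale LLM inference with heterogeneous workloads: Prefill-decode contention and asymptotically optimal control. arXiv:2602.02987.

Maglaras C (2000) Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. *Annals of Applied Probability* 10(3).

Mandelbaum A, Massey WA, Reiman MI (1998) Strong approximations for Markovian service networks. *Queueing Systems* 30.

Qiao Y, et al. (2024) ConServe: Fine-grained GPU harvesting for LLM online and offline co-serving. arXiv:2410.01228.

Qin R, et al. (2024) Mooncake: A KVCache-centric disaggregated architecture for LLM serving. arXiv:2407.00079.

Sun T, Wang P, Lai F (2025) HyGen: Efficient LLM serving via elastic online-offline request co-location. arXiv:2501.14808.

Zhao Y, et al. (2024) BlendServe: Optimizing offline inference for auto-regressive large models with resource-aware batching. arXiv:2411.16102.

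Zychlinski N, Momčilović P, Mandelbaum A (2018) Time-varying many-server finite-queues in tandem: Comparing blocking mechanisms via fluid models. *Operations Research Letters* 46:492–499.

---

# Electronic Companion

Throughout, write $\sigma=\sqrt m$, $h=1/(1+\sigma)\in(1/2,1)$ and $\varphi=2h-1$. Direct calculation gives
$$\varphi=\delta h^2,\qquad 1-h=\sigma h,\qquad \varepsilon=mh^2=(1-h)^2\ge m/4,$$
and, for every real $s$,
$$h^2(\delta s+m)-s(1-s)=(s-\sigma h)^2. \tag{EC.1}$$
The parameters of split-and-trim are
$$(\alpha,\beta,\eta)=(u,v,v\varphi)\ \text{ if }v\le m,\qquad (\alpha,\beta,\eta)=(\delta,m,\varepsilon u)\ \text{ if }v\ge m.$$
In both cases $0\le\eta\le\varepsilon u$.

## EC.1. Proof of Proposition 1

**Part (a).** For each system, define
$$p_i(t)=\frac{\mu_{p,i}\,\mathbb EX_i(Lt)}{n},\qquad z_i(t)=\frac{\mathbb E[\mu_{m,i}Y_{m,i}(Lt)+\mu_{s,i}Y_{s,i}(Lt)]}{n}.$$
The totals over classes satisfy $X\le n$, $Y_m\le(B-1)X$ and $Y_s\le B(n-X)$. These inequalities imply (1). Also $R^{n,L}=\int_0^T\sum_iw_iz_i\,dt$.

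Take expectations in the job balance equations. The functions $\mathbb EQ_{p,i}(Lt)/(nL)$ and $\mathbb EQ_{d,i}(Lt)/(nL)$ satisfy the integral form of (2), up to an error of at most $B/L$ from jobs in service. By Gronwall's inequality, they are uniformly within $O(1/L)$ of the solutions of (2) driven by $(p,z)$.

The rates are uniformly bounded by (1). Choose a subsequence that realizes $\limsup R^{n,L}$ and along which the rates converge weakly in $L^2[0,T]$. The limit satisfies (1), the revenues converge, and the solutions of (2) converge pointwise. The limit is therefore a plan with storage at most $K$.

**Part (b).** It suffices to obtain an error $O(\nu)$, with a constant independent of $n$ and $L$, for small $\nu$ with $T/\nu$ an integer.

*The policy.* Divide $[0,T]$ into cells of length $\nu$. Let $\bar p,\bar z,\bar x,\bar y$ denote averages over the current cell. They satisfy (1).

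At the start of the cell, choose among the empty GPUs a mixed group of size $\lfloor(1-\nu)n\bar x\rfloor$ and a solo group of size $\lfloor(1-\nu)n(1-\bar x)\rfloor$. Each GPU in the mixed group reserves one slot for prefill.

During the first fraction $1-\nu$ of the cell, attempt class-$i$ prefills and decodes at independent Poisson times, with real-time rates $(1-2\nu)n\bar p_i$ and $(1-2\nu)n\bar z_i$. An attempt starts the first job in its queue, and is *void* if that queue is empty. Send each decode to the mixed group with probability
$$\chi=\frac{\bar x}{\bar x+(1-\bar x)/m},$$
and otherwise to the solo group. For a bufferless plan, omit the decode attempts. Instead start each decode when its prefill ends, using the groups and routing probability of the cell that admitted it.

If the groups cannot be formed, or a job finds no slot, declare *failure* and stop all admissions.

*Failure is unlikely.* Give every attempt, void or not, its service requirements, and let all decodes in a mixed group run at mixed speed. Since $\gamma\tau\ge1$, the resulting infinite-server occupancies dominate the true ones until failure.

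Because $\bar y\le\bar x+(1-\bar x)/m$, the mean occupancies generated by a cell in its prefill, mixed-group decode and solo-group decode slots are at most
$$(1-2\nu)n\bar x,\qquad(1-2\nu)n(B-1)\bar x,\qquad(1-2\nu)nB(1-\bar x).$$
Each cell ends with a pause of real length $\nu^2L$. For large $L$, the mean number of jobs still in service at the start of any cell is therefore below $\nu n/2$.

We use the following law of large numbers (Mandelbaum et al. 1998). Consider an initially empty finite network of exponential infinite-server stations, whose Poisson input rates are $n$ times fixed bounded functions. Its occupancies differ from their means by $o(n)$ in probability, uniformly on bounded intervals.

For fixed large $L$, the probability of failure thus tends to zero as $n\to\infty$. For a bufferless plan, no job waits for decode unless failure occurs.

*Few attempts are void.* Let $\tilde p_i$ be the attempt rate divided by $n$, as a function of slow time. Comparing integrals cell by cell gives
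$$\sup_t\Big|\int_0^te^{\theta_is}(\tilde p_i-p_i)\,ds\Big|=O(\nu).$$
Let $W_i(t)$ be the number of void class-$i$ prefill attempts by time $Lt$, divided by $nL$. In the absence of failure, the queue balance gives
$$e^{\theta_it}\frac{Q_{p,i}(Lt)}{nL}=\int_0^te^{\theta_is}(\lambda_i-\tilde p_i)\,ds+\int_0^te^{\theta_is}\,dW_i(s)+M_i(t),$$
where $M_i$ is a martingale with variance $O(1/(nL))$.

By (3), the first integral is at least $-O(\nu)$. At the last void attempt, the left side is zero. Doob's inequality then gives $W_i(T)\le O(\nu)+o_P(1)$.

Scaled prefill completions are consequently within $O(\nu)+O(1/L)+o_P(1)$ of $\int_0^tp_i\,ds$, uniformly in $t$. Integration by parts gives the same bound with the weight $e^{\theta_is}$. Applying the preceding argument to the decode queue, with the first inequality of (3), bounds the void decode attempts in the same way. At most $Bn$ jobs remain in service at the end, so the completion bound follows. ∎

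## EC.2. Proof of Proposition 2

Every plan has $\int_0^Tp_i\,dt\ge\int_0^Tz_i\,dt$, by (2).

If all classes are prefill-heavy, take $\hat z=p$. Then $\sum_ib_i\hat z_i\le\sum_ia_i\hat z_i\le1$. If all are decode-heavy, take $\hat z_i=(\delta a_ip_i+md_iz_i)/b_i$. Then $\sum_ia_i\hat z_i\le\sum_ib_i\hat z_i=\delta x+my\le1$. In both cases $\hat z_i$ is a fixed convex combination of $p_i$ and $z_i$. Hence $(\hat z,\hat z)$ satisfies (3) and loses no completions.

Otherwise there are two classes which, after rescaling their units of flow, have $(a_1,d_1)=(s,1)$ and $(a_2,d_2)=(1,k)$ with $s,k<1$. Let $b=\delta s+m>s$. Only class 1 arrives during a first period of length $s$, at rate $1/s$. Only class 2 arrives during a second period of length $(1-s)/(1-k)$, at rate one.

Prefill all requests on arrival. Decode class 1 at rate one in the first period and at rate $1-k$ in the second, and decode class 2 immediately. Then $x=y=1$ throughout and every request is completed. Total prefill work and total revenue both equal $T$.

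A bufferless plan has $z_1\le1/b$ in the first period, so $x\le s/b<1$ there. It leaves at least $s(1-s/b)$ units of prefill work undone. Since all rewards are positive, $V(0)<V(\infty)$.

If $r>1$, then $v<m$, and (1) implies $ux+vy\le1$. The loss is therefore at least
$$s\Big(1-\frac{us+v}{b}\Big)=(m-v)\frac{s(1-s)}{b}.$$
Take $s=\sigma h$. By (EC.1), this equals $(m-v)h^2=\varepsilon(1-1/r)$. Finally, $T\to1$ as $k\to0$. ∎

## EC.3. Proof of Theorem 1

We prove the bound with $O(\nu)$ in place of $\nu$. The constants depend only on $m$ and $v$.

**The instance.** The hypothesis is $v\le mh$. It implies $u-\delta h=\sigma-v\ge\sigma h>0$. Define
$$s_1=\frac{mh}{u-\delta h},\qquad s_2=\frac{mh-v}{u-\delta h}\ge0 .$$
These satisfy
$$us_1=h(\delta s_1+m),\qquad us_2+v=h(\delta s_2+m),\qquad \frac{s_1}{\sigma}=1-s_2=\frac{1-h}{u-\delta h}. \tag{EC.2}$$
Period 1 is $[0,1]$ and period 2 is $(1,T]$, where $T=1+1/\sigma$.

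| Class | $(a_i,d_i)$ | $\theta_i$ | $\lambda_i$ in period 1 | $\lambda_i$ in period 2 |
|---|---|---|---|---|
| 1 | $(s_1,1)$ | $\nu$ | $1/\sigma$ | 0 |
| 2 | $(s_2+\nu,1)$ | $1/\nu$ | 1 | 0 |
| 3 | $(1,\nu)$ | $1/\nu$ | 0 | 1 |

**The reference plan.** Let $p=\lambda/(1+\nu)$, and let $z_i=p_i$ for $i=2,3$. Let $z_1=0$ in period 1 and $z_1=e^{-\nu T}/(1+\nu)$ in period 2. Then (3) holds. By (EC.2), $x$ and $y$ both lie in $[1-O(\nu),1]$ throughout. This is therefore a plan, with revenue $R=T-O(\nu)$ and storage $0<K\le s_1/\sigma$.

**Plans with less storage.** Consider any plan with storage at most $\kappa K$. Let $U_i^{(l)}$ and $S_i^{(l)}$ be its class-$i$ prefills and decodes in period $l$, and let $S_i=S_i^{(1)}+S_i^{(2)}$. Price GPU time at $h$ in period 1 and prefill capacity at $u$ in period 2. Class $i$ then pays
$$\Gamma_i=h\big(\delta a_iU_i^{(1)}+md_iS_i^{(1)}\big)+ua_iU_i^{(2)}.$$
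By (1), $\sum_i\Gamma_i\le h+u/\sigma$.

Class 3 has $S_3\le U_3^{(2)}\le1/\sigma$, so $w_3S_3\le\Gamma_3+O(\nu)$.

The two class-2 queues together never hold more than $\nu$, by (2). Hence $S_2^{(2)}\le\nu$. Since $S_2^{(1)}\le U_2^{(1)}\le1$, the second identity in (EC.2) gives $w_2S_2\le\Gamma_2+O(\nu)$.

For class 1, put $Q=q_{d,1}(1)\le\kappa/\sigma$. Flow balance gives
$$S_1^{(1)}+Q\le U_1^{(1)},\qquad S_1^{(2)}\le Q+U_1^{(2)},\qquad S_1\le1/\sigma .$$
Using the first and third identities in (EC.2),
$$
\begin{aligned}
w_1S_1&\le v/\sigma+h(\delta s_1+m)S_1^{(1)}+us_1\big(Q+U_1^{(2)}\big)\\
&\le v/\sigma+\Gamma_1+(u-\delta h)s_1Q\\
&\le v/\sigma+\Gamma_1+\kappa(1-h).
\end{aligned}
$$

Adding the three bounds gives
$$V(\kappa K)\le T-(1-\kappa)(1-h)+O(\nu).$$
Since $T=1/(\sigma h)$, we have $(1-h)/T=\varepsilon$. This proves the theorem.

**Repeated cycles.** Repeat the two periods $N$ times. The repeated reference plan is feasible and earns $NR$. In a bufferless plan, at most $\nu$ units of each impatient class are served outside their arrival periods in each cycle. Each class-1 completion pays $us_1=w_1-v$ in either period, and there are at most $N/\sigma$ of them. The same sum gives $V(0)\le N\big(T-(1-h)+O(\nu)\big)$. ∎

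## EC.4. Proof of Lemma 1

**Step 1: Reduction to two classes.** Let $\ell_i=\max\{a_i,b_i\}$. From (5) and $\alpha\ge\delta$,
$$
\begin{aligned}
f_i\ell_i&\le a_i, &&\text{with } f_i\ell_i=\alpha a_i\text{ for decode-heavy classes},\\
g_i\ell_i&\le md_i, &&\text{with } g_i\ell_i=\beta d_i\text{ for prefill-heavy classes}.
\end{aligned}\tag{EC.3}
$$

The LP value $R^\star$ is concave. The left side of (6) is thus convex in $(p,z)$, while the right side is linear. It suffices to check the vertices of the polytope defined by (1). The origin is trivial. The other vertices have one of three sets of nonzero coordinates:

- $p_i=1/a_i$;
- $z_j=1/(md_j)$;
- $p_i=1/a_i$ and $z_j=1/d_j$, where possibly $i=j$.

At the first two kinds, (EC.3) shows that $o$ is feasible in (4), so the left side is zero. The right side is nonnegative because $0\le\eta\le\varepsilon u$. Only the third kind remains, and there $x=y=1$.

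**Step 2: Reduction to three kinds of price.** For $\pi\in\mathbb R_+^2$, write $|\pi|=\pi_1+\pi_2$. By LP duality,
$$R^\star(o)=\min_{\pi\ge0}\Big\{|\pi|+\sum_lo_l\,(w_l-\pi_1a_l-\pi_2b_l)^+\Big\}.$$
Put $c_l=\min\{w_l,\pi_1a_l+\pi_2b_l\}$ and
$$A=\frac{f_ic_i+\Delta_i}{a_i},\qquad G=\frac{g_jc_j-\Delta_j}{d_j}.$$
We must show that, at some dual minimizer,
$$A+G\le|\pi|+\varepsilon. \tag{EC.4}$$

Token pricing gives $w_l=(1-v/m)a_l+(v/m)b_l$ for every class. All break lines of the dual objective therefore pass through $\pi^0=(1-v/m,\ v/m)$. The objective is piecewise affine and coercive, so some minimizer lies on an axis or equals $\pi^0$.

If $v\le m$, the dual value at $\pi^0$ is one, so every minimizer has $|\pi|\le1$.

If $v>m$, then $\pi^0$ is infeasible. Suppose $(\xi,0)$ is a minimizer with $\xi>0$. By complementary slackness, an optimal primal solution has prefill work one, and hence decode work at most one. Thus $\xi\le R^\star(o)\le u+v=1$.

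The only case in which $|\pi|$ can exceed one is therefore $v>m$ with $\pi=(0,\zeta)$. We treat it first.

**Step 3: The case $v>m$ and $\pi=(0,\zeta)$.** By (EC.3), $G\le m\zeta$. If $i$ is decode-heavy, then $A\le\delta\zeta+\eta$, and (EC.4) follows.

If $i$ is prefill-heavy, let $k=d_i/a_i$. Here $w_i\le b_i$, so $c_i\le\min\{\zeta,1\}\,b_i$. Moreover,
$$f_ib_i/a_i=(1-mk)(\delta+mk)=\delta+m^2k(1-k).$$
Since $m/4\le\varepsilon$ and $\eta=\varepsilon u\le\varepsilon\delta$,
$$A\le\delta\zeta+m^2/4+\eta\le\delta\zeta+\varepsilon .$$
Again (EC.4) follows.

**Step 4: Reduction to a prefill-heavy $i$ and a decode-heavy $j$.** From now on $|\pi|\le1$. We verify (EC.4) at every price of the remaining kinds, whether or not it is a minimizer.

A class with $a=d$ gives $A=\alpha|\pi|+\eta$ and $G=\beta|\pi|-\eta$. By (EC.3), these values bound $A$ for every decode-heavy $i$ and $G$ for every prefill-heavy $j$. We may therefore assume that
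$$k:=d_i/a_i\le1,\qquad s:=a_j/d_j\le1 .$$
With $b=\delta s+m\ge s$, we have
$$
\begin{aligned}
A&=(1-\beta k)\min\{u+vk,\ \pi_1+\pi_2(\delta+mk)\}+\eta k,\\
G&=(1-\alpha s/b)\min\{us+v,\ \pi_1s+\pi_2b\}-\eta s.
\end{aligned}
$$

**Step 5: The case $\pi=(\xi,0)$.** Let $\psi=s(1-\alpha s/b)\in[0,1]$. Then
$$A+G-\xi\le(1-\beta k)\min\{u+vk,\xi\}-(1-\psi)\xi+\eta(k-s).$$
The right side is affine for $\xi\in[0,u+vk]$ and nonincreasing afterwards. At zero it is at most $\eta\le\varepsilon$. It remains to show that
$$J:=\xi(\psi-\beta k)+\eta(k-s)\le\varepsilon\qquad\text{when }\xi=u+vk.$$

Suppose first that $v\le m$. Then $\xi\ge u\ge\delta\ge\varphi$. Substituting $vk=\xi-u$ gives
$$J=\xi s-\frac{\xi us^2}{b}-(1-u)\varphi s-(\xi-u)(\xi-\varphi).$$
For fixed $\xi$ and $s$, this expression is affine in $u$. It suffices to bound it at the endpoints of $[0,\xi]$.

- At $u=0$, it equals $(s-\xi)(\xi-\varphi)\le(1-\xi)(\xi-\varphi)\le(1-\varphi)^2/4=\varepsilon$.
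- At $u=\xi$, it equals $\varepsilon-(\xi s-hb)^2/b\le\varepsilon$.

Suppose next that $v>m$. Then $\psi=ms/b$ and
$$J=m\big(k+u(1-k)\big)(s/b-k)+\varepsilon u(k-s).$$
For fixed $k$ and $s$, this is affine in $u\in[0,\delta]$. The endpoint $u=\delta$ is the case $v=m$, which we have just proved. At $u=0$ it equals $mk(s/b-k)\le m/4\le\varepsilon$.

**Step 6: The case $v\le m$ and $\pi=(0,\zeta)$.** Let $\zeta_0=(us+v)/b$, which lies in $[v/m,1]$. Then
$$A+G-\zeta\le(1-vk)(\delta+mk)\zeta+(b-us)\min\{\zeta,\zeta_0\}-\zeta+\eta(k-s).$$
The right side is affine on $[0,\zeta_0]$, nonincreasing afterwards, and at most $\varepsilon$ at zero. We may therefore take $\zeta=\zeta_0$. With $\bar k=1-k$ and $\bar s=1-s$, the right side becomes $J_1+J_2$, where
$$J_1=\bar k\Big[\zeta\big(v(1-m\bar k)-m(1-v)\big)-v\varphi\Big],\qquad J_2=\bar s\big[(m-v)\zeta+v\varphi\big].$$
We show that
$$J_1\le m(\zeta-h)^2,\qquad J_2\le\varepsilon-m(\zeta-h)^2. \tag{EC.5}$$

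For fixed $\zeta$ and $\bar k$, the expression $J_1$ is affine in $v\in[0,m\zeta]$. It is nonpositive at $v=0$. At $v=m\zeta$ it equals
$$m\zeta\bar k\big[(1+m)\zeta-2h-m\zeta\bar k\big]\le\tfrac14\Big(\big[(1+m)\zeta-2h\big]^+\Big)^2 .$$
We also have $(1+m)\zeta-2h\le2\sigma(\zeta-h)$, because the difference is $(1-\sigma)\big(2h-(1-\sigma)\zeta\big)\ge0$. This proves the first bound in (EC.5).

For the second bound, suppose $v<m$. The equation $\zeta=\zeta_0$ reads $\bar s(u-\delta\zeta)=1-\zeta$. Expanding both sides verifies the identity
$$\varepsilon(u-\delta\zeta)-(1-\zeta)\big[(m-v)\zeta+v\varphi\big]=(m-v)(\zeta-h)^2 .$$
Since $v/m\le\zeta\le1$,
$$0<u-\delta\zeta=m-v+\delta(1-\zeta)\le(m-v)/m .$$
Dividing the identity by $u-\delta\zeta$ gives $\varepsilon-J_2\ge m(\zeta-h)^2$. If instead $v=m$, then $\zeta=1$ and $J_2\le m\varphi=\varepsilon-m(1-h)^2$. This proves (EC.5).

**Step 7: The case $v\le m$ and $\pi=\pi^0$.** Here $|\pi|=1$ and $c_l=w_l$ for every class. We have
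$$A=u+vk\big(v(1-k)+\varphi\big)\le u+v\big(m/4+\delta h^2\big)\le u+vh^2 .$$
By (EC.1),
$$G=v+u(m-v)\frac{s(1-s)}{b}-\eta s\le v+(m-v)h^2 .$$
Hence $A+G\le1+mh^2=1+\varepsilon$. This establishes (EC.4) in all cases. ∎

## EC.5. Proof of Theorem 2

The pair $(\hat z,\hat z)$ satisfies (1) by the constraints of (4). It satisfies (3) because $\hat z_i\le f_ip_i+g_iz_i$ and $f_i+g_i=1$. It is therefore a bufferless plan.

The reference plan may prefill requests that it never decodes. For the analysis only, multiply each $p_i$ by a constant in $[0,1]$ to obtain $p_i'$ with $\int_0^Tp_i'\,dt=\int_0^Tz_i\,dt$. The pair $(p',z)$ still satisfies (1), which is all that Lemma 1 requires. Let $o_i'=f_ip_i'+g_iz_i\le o_i$.

Integrate (6) for $(p',z)$ over $[0,T]$. The transfer terms cancel, and both $\sum_iw_io_i'$ and $u\sum_ia_ip_i'+vy$ integrate to $R$. Since $R^\star$ is nondecreasing,
$$\int_0^TR^\star(o(t))\,dt\ge\int_0^TR^\star(o'(t))\,dt\ge(1-\varepsilon)R .$$

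Finally, (1) and (2) are linear. Hence $\kappa(p,z)+(1-\kappa)(\hat z,\hat z)$ is a plan with decode buffer $\kappa q_d$ and revenue at least $\kappa R+(1-\kappa)(1-\varepsilon)R$. ∎

## EC.6. Proof of Theorem 3

**Guarantee.** Let $\rho=1-\varepsilon'$ and define
$$f_i'=\min\Big\{\rho,\ \frac{(1-m\rho)a_i}{b_i}\Big\},\qquad g_i'=\min\Big\{\frac{\varepsilon'd_i}{a_i},\ \frac{m\rho\,d_i}{b_i}\Big\}.$$
We claim that $f_i'+g_i'\ge\rho$. This is immediate if $f_i'=\rho$. Otherwise write $s=a_i/d_i$ and $b=\delta s+m$. Since $1-m\rho\ge\delta\rho$,
$$\frac{(1-m\rho)s}{b}+\frac{m\rho}{b}\ge\rho .$$
Since $m-\varepsilon'=2\sigma\varepsilon'$,
$$\frac{(1-m\rho)s}{b}+\frac{1-\rho}{s}-\rho=\frac{\varepsilon'(s-\sigma)^2}{sb}\ge0. \tag{EC.6}$$
These two inequalities cover both possible values of $g_i'$ and prove the claim.

Decrease the shares, keeping them nonnegative, until $f_i'+g_i'=\rho$. Set $\hat z_i=f_i'p_i+g_i'z_i$. Then
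$$\sum_ia_i\hat z_i\le\rho x+\varepsilon'y,\qquad\sum_ib_i\hat z_i\le(1-m\rho)x+m\rho y .$$
Both right sides are at most one at the vertices $(0,0)$, $(1,0)$, $(1,1)$ and $(0,1/m)$ of the region (1), and hence throughout it. Condition (3) holds because $f_i'+g_i'\le1$. So $\hat z$ is a bufferless plan. Since $\int_0^T p_i\,dt\ge\int_0^T z_i\,dt$, it has the required completions.

**Sharpness.** Use the instance and reference plan of Section EC.3 with $s_1=\sigma$ and $s_2=0$. Feasibility of that plan requires only $s_1/\sigma+s_2=1$. Its completions are $(1/\sigma,\,1,\,1/\sigma)$, up to $O(\nu)$.

Suppose a bufferless plan completes at least a fraction $\hat\rho\le1$ of each of these amounts. All but $\nu$ of its class-2 completions occur in period 1, and all of its class-3 completions occur in period 2. The GPU-time constraint in period 1 and the prefill constraint in period 2 give
$$(\delta\sigma+m)S_1^{(1)}+m\hat\rho\le1+O(\nu),\qquad \sigma S_1^{(2)}+\frac{\hat\rho}{\sigma}\le\frac1\sigma+O(\nu).$$
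Since $S_1^{(1)}+S_1^{(2)}\ge\hat\rho/\sigma-O(\nu)$,
$$\hat\rho\le\frac{(1-m\hat\rho)\sigma}{\delta\sigma+m}+\frac{1-\hat\rho}{\sigma}+O(\nu).$$
Without its error term, the right side decreases in $\hat\rho$. By (EC.6) with $s=\sigma$, it equals $\rho$ at $\hat\rho=\rho$. Hence $\hat\rho\le\rho+O(\nu)$, and letting $\nu\to0$ completes the proof. ∎
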